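# Sharp rates for unrestricted mixtures with repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much $T\ge2$ conditionally i.i.d. measurements are guaranteed to reveal about unobserved heterogeneity when there is no bound on the number of types and no rank condition. The target is the distribution across individuals of the mean of a square-integrable, Hilbert-valued feature of the outcome, such as a vector of moments or a distribution function. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the within-individual covariance, the identified set has Wasserstein diameter at most a universal constant times
$$\frac1T\sum_{j\le T}\sqrt{\lambda_j}+\Big(\frac1T\sum_{j>T}\lambda_j\Big)^{1/2}.$$
For every covariance operator, some mixture attains this order. For every bounded feature on any outcome space, the worst-case diameter has the order of the supremum of the same expression over outcome distributions. For bounded features we also find the minimax risk of the hardest Lipschitz functional with $N$ individuals, up to universal constants, for all $N,T\ge2$.

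**Keywords:** mixture model, partial identification, panel data, minimax rate, polynomial approximation.

## Introduction

Repeated measurements allow permanent differences between individuals to be separated from transitory noise. Bonhomme, Jochmans and Robin (2013), building on Hall and Zhou (2003) and Allman et al. (2009), show that three measurements are enough when there are finitely many types with linearly independent distributions. They list continuous mixtures as their first open direction, and their earnings application shows why it matters. Its three types are an expositional choice, and dispersion varies across them, contrary to the usual error-component model. Work on continuous heterogeneity typically replaces the rank condition by independence of the errors (Kotlarski 1967) or by injectivity of an operator (Hu and Schennach 2008). This leaves open what the measurements reveal without such conditions.

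In this paper we answer that question in the worst case, up to universal constants. Each individual may have an arbitrary outcome distribution. The researcher chooses a square-integrable feature of the outcome, with values in a Hilbert space, and wants the distribution of its individual-specific mean. We bound the diameter of the identified set by an explicit function of the eigenvalues of the within-individual covariance, which two measurements identify. The bound is sharp for every covariance operator. It also gives the exact worst-case order for every bounded feature on every outcome space.

Two cases illustrate the result. Take the scalar model $y_t=x+\eta_t$, where the errors have mean zero, finite variance, and any individual-specific law. The distribution of $x$ is determined to order $\mathrm{sd}(\eta_t)/T$, whereas time averages can be off by order $T^{-1/2}$. For outcomes in $[0,1]^d$, the distribution of the entire individual distribution function is determined in $L^2$ to the sharp order $(\log T)^d/T$.

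We also treat sampling error. For bounded features, the minimax risk of the hardest Lipschitz functional is the sum of a parametric term and a term that depends on $N$ only through $\min\{T,\log N\}$.

The closest earlier work concerns discrete outcomes. For binary outcomes, Li et al. (2015) and Tian et al. (2017) obtain the rate $1/T$, and Vinayak et al. (2019) obtain $1/\sqrt{T\log N}$ over a range of larger $T$. The first two papers also give upper bounds for mixtures of finite dimension. Vandermeulen and Scott (2019) show that $2K-1$ measurements are necessary and sufficient to identify all $K$-component mixtures. Mijoule et al. (2016), Jochmans and Weidner (2024) and Lee and Kennedy (2026) exploit smoothness of the mixing distribution, which we do not assume. The trace of the square root of a covariance also governs private mean estimation (Nikolov and Tang 2024).

Our proofs borrow from two other literatures. The upper bound adapts the quantum mean estimator of Kothari and O'Donnell (2023) and the Fourier device of Jordan (2005) and Cornelissen et al. (2022). That such algorithms yield polynomials is the observation of Beals et al. (2001). Our statistic is an ordinary function of the data, and no quantum theory is needed to analyze it. The lower bound uses the link between secret sharing and polynomial approximation (Bogdanov et al. 2016).

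Section 1 gives the identification results. Section 2 constructs the estimator, and Section 3 gives its convergence rate. Section 4 works out examples. The main proofs are in three appendices.

## 1. Identification

Let $x$ be a latent variable in an arbitrary measurable space. Conditional on $x$, the measurements $y_1,\dots,y_T$ are independent draws from a distribution $F_x$ on a measurable space $\mathcal Y$. A *mixture* $\mu$ consists of the law of $x$ and the kernel $x\mapsto F_x$. It is *finite* if $x$ takes finitely many values. The data reveal the law $P_\mu^T$ of $(y_1,\dots,y_T)$.

Fix a measurable map $\varphi$ from $\mathcal Y$ to a separable real Hilbert space $H$. Write $\theta_F$ and $\Sigma_F$ for the mean and covariance operator of $\varphi(y)$ when $y\sim F$.

**Assumption 1 (moments).** $\mathbb E\|\varphi(y_1)\|^2<\infty$.

The target is the law $G_\mu$ of $\theta_{F_x}$. We compare such laws in the Wasserstein distance
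$$W(G,G')\equiv\sup_g\int g\,\mathrm d(G-G'),$$
where $g$ ranges over the 1-Lipschitz functions on $H$. The within-individual covariance
$$\Sigma_\mu\equiv\mathbb E[\Sigma_{F_x}]=\tfrac12\mathbb E\big[(\varphi(y_1)-\varphi(y_2))^{\otimes2}\big]$$
is identified when $T\ge2$.

A covariance operator $\Sigma$ is a positive semidefinite operator of finite trace. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, padded with zeros if necessary. Define
$$\rho_T(\Sigma)\equiv\frac1T\sum_{j\le T}\sqrt{\lambda_j}+\Big(\frac1T\sum_{j>T}\lambda_j\Big)^{1/2}.$$
Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

**Theorem 1 (identification).** *Let $T\ge2$.*

*(i) If $\mu$ satisfies Assumption 1 and $P_\nu^T=P_\mu^T$, then $W(G_\mu,G_\nu)\le C\rho_T(\Sigma_\mu)$.*

*(ii) Let $\mathcal Y=H$ and let $\varphi$ be the identity. For every covariance operator $\Sigma$ there are mixtures $\mu,\nu$ satisfying Assumption 1 such that*
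$$\Sigma_\mu=\Sigma,\qquad P_\mu^T=P_\nu^T,\qquad W(G_\mu,G_\nu)\ge c\rho_T(\Sigma).$$

Part (ii) shows that no better bound can be based on the within-individual covariance. In an application the outcome space and the feature are given, and they might rule out the mixtures in (ii). The next theorem shows that the formula is still sharp.

**Assumption 2 (boundedness).** *The diameter $D\equiv\sup_{y,y'}\|\varphi(y)-\varphi(y')\|$ is positive and finite.*

Let
$$\Delta_T\equiv\sup\{W(G_\mu,G_\nu):P_\mu^T=P_\nu^T\},\qquad \rho_T^*\equiv\sup_F\rho_T(\Sigma_F),$$
where $F$ ranges over all distributions on $\mathcal Y$.

**Theorem 2 (arbitrary features).** *Let Assumption 2 hold and let $T\ge2$. Then $\Delta_T\asymp\rho_T^*$. The lower bound is attained by finite mixtures.*

The constants do not depend on $\mathcal Y$, $\varphi$, $T$ or the dimension of $H$. Both lower bounds are worst-case statements, and a particular mixture may have a smaller identified set.

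It is useful to have a variational form of $\rho$. For an integer $M\ge1$, put
$$R_M(\Sigma)\equiv\inf\big\{\operatorname{tr}[(I+S)^{-1}\Sigma]:S\ge0,\ \operatorname{tr}S\le M\big\}.$$
Thus $S$ allocates a fixed budget of extra precision across directions. For $M\le M'$,
$$\tfrac18M\rho_M^2\le R_M\le M\rho_M^2,\qquad R_M\le(M'/M)R_{M'}.\tag{1.1}$$

To verify this, note that Jensen's inequality lets us take $S$ diagonal in an eigenbasis of $\Sigma$. The objective is then $\sum_j\lambda_j/(1+s_j)$. Taking $s_j\propto\sqrt{\lambda_j}$ for $j\le M$ gives the upper bound. By Cauchy–Schwarz, the objective is at least $(\sum_{j\le M}\sqrt{\lambda_j})^2/(2M)$. It is also at least $\frac12\sum_{j>M}\lambda_j$, because at most $M$ of the $s_j$ exceed one. These two estimates give the lower bound. The last inequality follows on multiplying $S$ by $M/M'$.

## 2. Estimation

Given a 1-Lipschitz function $g$, we construct a statistic of one individual's measurements whose conditional expectation is close to $g(\theta_{F_x})$. The construction has three steps.

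### 2.1. Complex exponentials of a scalar mean

Fix a positive even integer $n=2\ell$. For a real random variable $U$, put
$$\zeta\equiv\frac{1+\mathrm iU}{1-\mathrm iU},\qquad h(z)\equiv\mathbb E\Big[\frac{1-z\zeta}{1+z\zeta}\Big],\qquad |z|<1.$$
The function $h$ is analytic, has positive real part, and equals one at zero. The same is true of $1/h$. By Herglotz's representation theorem, there is a unique probability measure $\Lambda_U$ on the unit circle such that
$$\frac1{h(z)}=\int\frac{1+z\omega}{1-z\omega}\,\mathrm d\Lambda_U(\omega).\tag{2.1}$$
Comparing Taylor coefficients shows that $\int\omega^j\,\mathrm d\Lambda_U$ is a fixed polynomial of degree at most $j$ in $\mathbb E\zeta,\dots,\mathbb E\zeta^j$. We write $\omega=(1+\mathrm it)/(1-\mathrm it)$ and regard $\Lambda_U$ as the law of $t\in\mathbb R\cup\{\infty\}$.

Let
$$k(a)\equiv\Big(\frac{\sin(\ell\arctan(a/\ell))}{a}\Big)^4,\qquad k(0)\equiv1,\quad k(\infty)\equiv0.$$
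If $t=\tan\beta$, then $\omega=e^{2\mathrm i\beta}$ and $k(\ell t)=(\sin(\ell\beta)/(\ell\sin\beta))^4\cos^4\beta$. This is a trigonometric polynomial of degree $n$ in $\omega$. Hence, for $X\sim P$ and $u\in\mathbb R$,
$$Q_u(P)\equiv\int k(\ell t)\,\mathrm d\Lambda_{(2X-u)/\ell}(t)$$
is the expectation of a real symmetric function $q_u(X_1,\dots,X_n)$ of $n$ independent draws from $P$. The function $q_u$ does not depend on $P$. It is bounded and jointly continuous in $u$ and its arguments. Define
$$A(x_1,\dots,x_n)\equiv\frac1\kappa\int e^{\mathrm iu/2}q_u(x_1,\dots,x_n)\,\mathrm du,\qquad \kappa\equiv\int\cos(a/2)k(a)\,\mathrm da.$$
Lemma A.2 shows that $A$ is well defined and estimates $\exp(\mathrm i\,\mathbb EX)$ with bias at most $C\operatorname{var}(X)/n^2$.

### 2.2. Functions of a vector of means

Let $X_1,\dots,X_{2n}$ be i.i.d. in $\mathbb R^J$, with average $\bar X$, and let $Z\sim\mathcal N(0,I_J)$. Let $a_0$ be the square root of the $\mathcal N(0,I_J/4)$ density. Put
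$$\hat a(\xi)\equiv a_0(\xi)\,A(\xi'X_1,\dots,\xi'X_n),$$
and define $\tilde a$ in the same way from the other $n$ draws. Let $\mathcal F$ be the unitary Fourier transform, with kernel proportional to $e^{-\mathrm i\xi'z}$. For a bounded real function $\psi$, set
$$\mathcal G[\psi]\equiv\operatorname{Re}\int\psi(z)\,\mathcal F\hat a(z)\,\overline{\mathcal F\tilde a(z)}\,\mathrm dz.$$
This statistic estimates the Gaussian smoothing of $\psi$ at the mean of $X_1$.

For a Lipschitz function $f$ on $\mathbb R^J$, let
$$f_j(z)\equiv\mathbb Ef(z+2^jZ),\qquad \psi_j(z)\equiv f(z)-\mathbb Ef(z+\sqrt3\,2^jZ).$$
Let $\mathcal G_j$ be the statistic $\mathcal G[\psi_j(2^j\,\cdot)]$ computed from the rescaled draws $2^{-j}X_i$. With $j_0\equiv\lceil\log_2n\rceil$, define
$$\mathcal L[f]\equiv\sum_{0\le j<j_0}\mathcal G_j+f_{j_0}(\bar X).$$

### 2.3. Functionals of the mixture

Choose an integer $1\le M\le T$, an operator $S\ge0$ with $\operatorname{tr}S\le M$, and a number $\sigma>0$. Let $H_1$ be the span of the eigenvectors of $S$ with eigenvalue above one, and let $\Pi$ be the projection onto $H_1$. If $M<8$ or $H_1=\{0\}$, set $\tau_g\equiv g(T^{-1}\sum_t\varphi(y_t))$.

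Otherwise, let $n\equiv2\lfloor M/8\rfloor$ and form $2n$ disjoint batches of $\lfloor T/M\rfloor$ measurements. At least $T/2$ measurements remain. Let $\bar\varphi_i$ be the average of $\varphi$ in batch $i$, and let $\bar\varphi_0$ be its average over the remaining measurements. On the finite-dimensional space $H_1$, define
$$L\equiv\frac{\sigma}{\sqrt{MT}}(I+S)^{1/2},\qquad X_i\equiv L^{-1}\Pi\bar\varphi_i,\qquad f(z)\equiv g\big(Lz+(I-\Pi)\bar\varphi_0\big).$$
Set $\tau_g\equiv\mathcal L[f]$.

With a random sample of $N$ individuals, our estimator of $\int g\,\mathrm dG_\mu$ is the cross-sectional average of $\tau_g$.

## 3. Convergence rates

Write $\sigma_F^2\equiv\operatorname{tr}[(I+S)^{-1}\Sigma_F]$, and let $\mathbb E_F$ denote expectation when all measurements are drawn from $F$.

**Theorem 3 (bias and variance).** *Let $g$ be 1-Lipschitz and let $M,S,\sigma$ be as in Section 2.3. For every $F$ with $\int\|\varphi\|^2\,\mathrm dF<\infty$,*
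$$\big|\mathbb E_F\tau_g-g(\theta_F)\big|\le\frac{C\sigma}{\sqrt T}\Big(1+\frac{\sigma_F^2}{\sigma^2}\Big),\qquad 
\mathbb E_F\big(\tau_g-g(\theta_F)\big)^2\le\frac{C^M\sigma^2}{T}\Big(1+\frac{\sigma_F^2}{\sigma^2}\Big)^2.$$

The bias bound is affine in $\Sigma_F$, so its average over individuals depends only on $\Sigma_\mu$. This gives Theorem 1(i). The variance bound is exponential in $M$, so a sample of size $N$ supports a budget of order $\log N$. The next theorem shows that this trade-off is optimal.

**Theorem 4 (minimax rate).** *Let Assumption 2 hold, let $N,T\ge2$, and put $M\equiv\min\{T,\lceil\log N\rceil\}$. Then*
$$\sup_g\ \inf_{\hat\vartheta}\ \sup_\mu\ \mathbb E\Big|\hat\vartheta-\int g\,\mathrm dG_\mu\Big|\ \asymp\ \frac D{\sqrt N}+\sqrt{\frac MT}\,\rho_M^*,$$
*where $g$ ranges over the 1-Lipschitz functions and $\hat\vartheta$ over all estimators based on $N$ independent draws from $P_\mu^T$. The lower bound also holds when $\mu$ is restricted to finite mixtures.*

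Suppose that $\mathcal Y$ is infinite and its points are measurable. Then the lower bound persists over finite mixtures with linearly independent components. Indeed, the components used in the proof have finite support. Moving an arbitrarily small mass from each to its own new point makes them linearly independent, and changes the testing bound arbitrarily little. A rank condition with no quantitative margin and no bound on the number of types therefore does not improve the minimax rate.

## 4. Examples

### 4.1. When the rate is $1/T$

Since $\sqrt{\lambda_T}\le\operatorname{tr}\Sigma^{1/2}/T$, we have
$$\sum_{j\le T}\sqrt{\lambda_j}\le T\rho_T(\Sigma)\le2\operatorname{tr}\Sigma^{1/2}.$$
For a scalar feature, Theorem 1 thus bounds the diameter by $C/T$ times the within-individual standard deviation. Under Assumption 2, Theorem 2 shows that
$$\Delta_T=O(1/T)\quad\text{if and only if}\quad\sup_F\operatorname{tr}\Sigma_F^{1/2}<\infty.$$

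### 4.2. Series coefficients

Let $\chi_1,\chi_2,\dots$ be uniformly bounded functions that have mean zero and are orthonormal under some distribution $F_0$. Normalized Chebychev polynomials are an example. Take $\varphi=(w_j\chi_j)_{j\ge1}$, where the weights are nonnegative, nonincreasing, square-summable and not all zero. Then
$$\Delta_T\asymp\frac1T\sum_{j\le T}w_j+\Big(\frac1T\sum_{j>T}w_j^2\Big)^{1/2},$$
with constants depending on $\sup_j\|\chi_j\|_\infty$. The lower bound follows by taking $F=F_0$ in Theorem 2. The upper bound follows from (1.1) with $S$ diagonal in the coordinate basis.

For the first $J$ coefficients with equal weights, the order is $\min\{J/T,\sqrt{J/T}\}$. For $w_j=j^{-s}$ with $s$ fixed, it is $T^{-s}$ if $\frac12<s<1$, $(\log T)/T$ if $s=1$, and $1/T$ if $s>1$.

### 4.3. Multivariate distribution functions

Let $\mathcal Y=[0,1]^d$ and $\varphi(y)=1\{y\le\cdot\}\in L^2([0,1]^d)$. Then $\theta_F$ is the distribution function of $F$, so $G_\mu$ describes the whole mixture. With constants depending on $d$,
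$$\Delta_T\asymp\frac{(\log T)^d}{T}.$$

For the lower bound, take $F$ uniform. The uncentered second-moment operator has kernel $\prod_i\min(s_i,t_i)$ and eigenvalues $\prod_i(\pi(j_i-\frac12))^{-2}$. Centering is a rank-one perturbation. Interlacing and summing over $j_i\le T^{1/d}$ give $\sum_{j\le T}\sqrt{\lambda_j}\ge c_d(\log T)^d-1$. The bound $\lambda_1>0$ covers small $T$.

For the upper bound, use the tensor Haar basis, with the constant at level zero in each coordinate. A level $l\in\{0,1,\dots\}^d$ contains at most $2^{|l|}$ functions, where $|l|=\sum_il_i$. At most one of them has a nonzero inner product with $\varphi(y)$, and the square of that inner product is at most $2^{-|l|}$.

Put $m=\lceil\log_2T\rceil$. Let $S$ equal $T2^{-|l|}m^{-d}$ on the levels with $\max_il_i<m$, and zero elsewhere. Then $\operatorname{tr}S\le T$ and $\sigma_F^2\le(m^{2d}+d2^d)/T$ for every $F$. Now apply (1.1).

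## Conclusion

Without a rank condition, the guaranteed information in repeated measurements is governed by the spectrum of the within-individual covariance. One formula gives an identified upper bound on the diameter of the identified set, its worst-case order for each bounded feature, and the minimax rate for Lipschitz functionals of such features.

Several questions remain. We have not optimized the constants, and the estimator involves high-dimensional integrals for which we give no efficient algorithm. Our characterization is limited to Hilbert norms. Finally, the analysis relies on measurements that are conditionally independent and stationary.

## Appendix A. Analysis of the estimator

The first lemma is a function-theoretic version of the spectral calculation of Kothari and O'Donnell (2023).

**Lemma A.1.** *Let $U$ have mean $m\ne0$ and finite variance. Under $\Lambda_U$, the ratio $m/t$ has mean one and variance $\operatorname{var}(U)$.*

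**Proof.** Put $z=(1-s)/(1+s)$ with $0<s<1$. The definition of $h$ and (2.1) become
$$h=\mathbb E\Big[\frac{s(1+U^2)-\mathrm iU(1-s^2)}{1+s^2U^2}\Big],\qquad 
\frac1h=\int\frac{s(1+t^2)+\mathrm it(1-s^2)}{s^2+t^2}\,\mathrm d\Lambda_U,$$
where the last integrand equals $s$ at $t=\infty$. As $s\downarrow0$, dominated convergence gives $h\to-\mathrm im$ and $(\operatorname{Re}h)/s\to1+\mathbb EU^2$. Since $\operatorname{Re}(1/h)=(\operatorname{Re}h)/|h|^2$, monotone convergence yields
$$\int(1+t^{-2})\,\mathrm d\Lambda_U=\frac{1+\mathbb EU^2}{m^2}.$$
Thus $\int(m/t)^2\,\mathrm d\Lambda_U=1+\operatorname{var}(U)$. In particular $1/|t|$ is integrable. Dominated convergence in the imaginary part now gives $\int t^{-1}\,\mathrm d\Lambda_U=1/m$. □

**Lemma A.2.** *Let $X_1,\dots,X_n$ be i.i.d. real variables with mean $m$ and variance $v<\infty$. Then*
$$|\mathbb EA-e^{\mathrm im}|\le C\min\{\sqrt v/n,\ v/n^2\},\qquad \mathbb E|A|^2\le C^n(1+v).$$

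**Proof.** The function $\Theta(a)=\ell\arctan(a/\ell)$ satisfies $|\Theta(a)|\le|a|$, $|\Theta'|\le1$ and $|\Theta''|\le1$. Differentiating $k=a^{-4}\sin^4\Theta$ gives, uniformly in $\ell$,
$$0\le k(a)\le\min\{1,a^{-4}\},\qquad |ak'(a)|+|a^2k''(a)|\le\frac C{1+a^2}.\tag{A.1}$$
On $[-1,1]$ we have $|\sin\Theta(a)|\ge|\sin\arctan a|$, so $k\ge1/4$ there. Hence $\int k\ge1/2$, while $\int a^2k\le8/3$. Since $\cos(a/2)\ge1-a^2/8$, it follows that $\kappa\ge1/6$.

Let $P$ be the law of $X_1$. Fix $u\ne2m$, put $a=2m-u$, and define $p(r)=k(a/r)$. By Lemma A.1, $Q_u(P)=\mathbb Ep(r)$ for a random variable $r$ with mean one and variance $4v/\ell^2$.

By (A.1), $|p'|+|p''|\le C/(1+a^2)$ on $[1/2,3/2]$. Also $0\le p(r)\le C(1+r^2)/(1+a^2)$ for every $r$. Therefore
$$|p(r)-p(1)-p'(1)(r-1)|\le\frac{C(r-1)^2}{1+a^2}\qquad\text{for all }r.$$
Take expectations, and use that $Q_u(P)$ and $k(a)$ both lie in $[0,1]$. Integrating over $u$ gives
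$$\int|Q_u(P)-k(2m-u)|\,\mathrm du\le\int\min\Big\{1,\frac{Cv}{n^2(1+a^2)}\Big\}\mathrm da\le C\min\Big\{\frac{\sqrt v}n,\frac v{n^2}\Big\}.\tag{A.2}$$

For a nonempty set $E\subset\{1,\dots,n\}$, let $P_E$ be the empirical distribution of $(x_i)_{i\in E}$. The polarization identity reads
$$q_u(x_1,\dots,x_n)=\frac1{n!}\sum_E(-1)^{n-|E|}|E|^nQ_u(P_E).$$
The absolute values of the coefficients sum to at most $(2e)^n$. The standard deviation of $P_E$ is at most $\max_i|x_i-m|$. Applying (A.2) to each $P_E$ gives
$$\int|q_u(x_1,\dots,x_n)|\,\mathrm du\le C^n\Big(1+\sum_i|x_i-m|\Big).$$
This shows that $A$ is well defined, proves the second-moment bound, and justifies the identity $\mathbb EA=\kappa^{-1}\int e^{\mathrm iu/2}Q_u(P)\,\mathrm du$. Finally, $\int e^{\mathrm iu/2}k(2m-u)\,\mathrm du=\kappa e^{\mathrm im}$ because $k$ is even. The bias bound follows from (A.2). □

In the next two lemmas, $X_1,\dots,X_{2n}$ are i.i.d. in $\mathbb R^J$, with mean $m$ and $v\equiv\mathbb E\|X_1-m\|^2<\infty$.

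**Lemma A.3.** *For every bounded measurable $\psi$,*
$$|\mathbb E\mathcal G[\psi]-\mathbb E\psi(m+Z)|\le C\|\psi\|_\infty\frac v{n^2},\qquad \mathbb E\mathcal G[\psi]^2\le C^n\|\psi\|_\infty^2(1+v)^2.$$

**Proof.** Let $a_m(\xi)=a_0(\xi)e^{\mathrm i\xi'm}$. This function has unit $L^2$ norm, and $|\mathcal Fa_m|^2$ is the $\mathcal N(m,I_J)$ density. When $\xi\sim\mathcal N(0,I_J/4)$, the quadratic form $\xi\mapsto\operatorname{var}(\xi'X_1)$ has mean at most $v$ and second moment at most $v^2$. Lemma A.2 therefore gives
$$\varepsilon\equiv\|\mathbb E\hat a-a_m\|_2\le C\min\{\sqrt v/n,\ v/n^2\},\qquad \mathbb E\|\hat a\|_2^2\le C^n(1+v).$$
By independence, $\mathbb E\mathcal G[\psi]=\int\psi\,|\mathcal F\mathbb E\hat a|^2$. Plancherel's identity and Cauchy–Schwarz bound the bias by $\|\psi\|_\infty(2\varepsilon+\varepsilon^2)$. Both $\varepsilon$ and $\varepsilon^2$ are at most $Cv/n^2$. The second claim follows from $|\mathcal G[\psi]|\le\|\psi\|_\infty\|\hat a\|_2\|\tilde a\|_2$. □

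**Lemma A.4.** *Suppose that $|f(z)-f(z')|\le\|L(z-z')\|$ for a matrix $L$, and let $w^2=\operatorname{tr}L'L$. Then*
$$|\mathbb E\mathcal L[f]-f(m)|\le Cw(1+v/n^2),\qquad \mathbb E(\mathcal L[f]-f(m))^2\le C^nw^2(1+v)^2.$$

**Proof.** We have $|f-f_j|\le2^jw$ and $\|\psi_j\|_\infty\le\sqrt3\,2^jw$. Because Gaussian variances add,
$$f_j(m)-f_{j+1}(m)=\mathbb E\psi_j(m+2^jZ).$$
By Lemma A.3, $\mathcal G_j$ estimates this difference with bias at most $C2^jw\cdot4^{-j}v/n^2$. These biases sum to at most $Cwv/n^2$.

For a unit vector $e$, differentiating the Gaussian density gives
$$|e'\nabla^2f_j(z)e|=4^{-j}\big|\mathbb E[(f(z+2^jZ)-f(z))((e'Z)^2-1)]\big|\le\sqrt2\,2^{-j}w.$$
Since $2^{j_0}\ge n$, Taylor's theorem yields $|\mathbb Ef_{j_0}(\bar X)-f_{j_0}(m)|\le wv/n^2$. Telescoping proves the first claim.

For the second, apply Lemma A.3 to each $\mathcal G_j$, and use $2^{j_0}<2n$ together with $|f_{j_0}(\bar X)-f(m)|\le2nw+w\|\bar X-m\|$. □

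## Appendix B. Construction of observationally equivalent mixtures

We need two distributions that agree on low moments but are far apart in many directions of unequal importance. The first lemma does this for bits. It combines coset coding (Ozarow and Wyner 1984) with a secret-sharing scheme whose share sizes double, as in Komargodski et al. (2018). Put $\eta\equiv1/600$.

**Lemma B.1.** *Let $\alpha_1\ge\dots\ge\alpha_d\ge0$ sum to one, and call $\sum_{k\in E}\alpha_k$ the weight of a set $E$. There are two distributions on $\{0,1\}^d$ such that*

*(a) they have the same marginal on every set of weight less than $\eta$;*

*(b) every point in the support of one differs from every point in the support of the other on a set of weight at least $\eta$.*

**Proof.** If $\alpha_1\ge1/128$, take two point masses that differ only in the first coordinate. Assume from now on that $\alpha_1<1/128$.

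*Encoding a block.* Let $m\ge16$ be a power of two. Draw independent uniform $m\times(m/4)$ matrices $V_1,V_2$ over $\mathbb F_2$. Call a vector sparse if it has fewer than $m/100$ nonzero entries. There are at most $2^{m/8}$ sparse vectors.

The probability that $V_1a+V_2r$ is sparse for some $(a,r)\ne0$ is at most $2^{-3m/8}$. The probability that a nonzero sparse vector is orthogonal to all columns of $V_2$ is at most $2^{-m/8}$. These probabilities sum to less than one, so we can fix matrices for which neither event occurs.

Encode a message $a\in\mathbb F_2^{m/4}$ as $V_1a+V_2r$, with $r$ uniform. Any set of fewer than $m/100$ coordinates is then uniformly distributed. Encodings of distinct messages differ in at least $m/100$ coordinates.

*Sharing a bit.* Consider finitely many ordered parties with weights $a_1,a_2,\dots\ge0$ and a threshold $t>0$. A secret bit can be shared, with at most $2^{i-1}$ bits for party $i$, so that sets of weight at least $t$ can recover it, while the shares of any lighter set have a law that does not depend on it.

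The proof is by induction on the number of parties, the case of no parties being trivial. First share the secret among parties $2,3,\dots$ with threshold $t$. If $a_1\ge t$, also give it to party 1. Otherwise give party 1 a fair bit $r$, and independently share the secret plus $r$ (modulo 2) among the others with threshold $t-a_1$.

A set of weight at least $t$ that omits party 1 recovers the secret from the first sharing. One that contains party 1 recovers it from the additional shares. A lighter set learns nothing from the first sharing. It either lacks party 1's bit or falls below the second threshold, so the additional shares reveal nothing either. Share sizes at most double at each step, which completes the induction.

*Combining the two.* Take as parties the blocks $I_l=\{2^l,\dots,2^{l+1}-1\}$, $l\ge4$, that lie within $\{1,\dots,d\}$. Give $I_l$ the party weight $a_l=2^l\min_{k\in I_l}\alpha_k$. This is at least half the $\alpha$-weight of $I_{l+1}\cap\{1,\dots,d\}$. Thus
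$$a\equiv\sum_la_l\ge\tfrac12(1-31/128)\ge\tfrac13.$$
Share a secret bit with threshold $a/2$. The share of block $I_l$ has at most $2^{l-4}$ bits, so it can be encoded in that block. Encode the blocks independently and set the remaining coordinates to zero. The two values of the secret define the two distributions.

If $E$ has weight less than $\eta\le a/200$, the blocks in which $E$ has density at least $1/100$ have total party weight less than $a/2$. Their shares reveal nothing, and the coordinates of $E$ in the other blocks are uniform given all shares. This proves (a).

For two outputs with different secrets, the blocks whose shares agree have party weight less than $a/2$. Each other block contributes at least $a_l/100$ to the weight of the set where the outputs differ. This proves (b). □

**Theorem B.1.** *There is a universal constant $C_0\ge1$ with the following property. Let $M\ge1$ and $n\ge C_0M$. Let $B$ be the positive semidefinite square root of the Gram matrix of $v_1,\dots,v_n\in H$, and suppose that*
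$$n\sum_iB_{ii}^2\le9(\operatorname{tr}B)^2.\tag{B.1}$$
*Then there are finitely supported distributions $\pi_0,\pi_1$ on $[-1,1]^n$ with equal moments up to total degree $M$, and a 1-Lipschitz $g$ on $H$, such that*
$$\int g\Big(\frac1n\sum_if_iv_i\Big)\,\mathrm d(\pi_1-\pi_0)(f)\ge c\,n^{-3/2}\operatorname{tr}B.$$

**Proof.** We may assume $B\ne0$ and rescale so that $\operatorname{tr}B=n$. It suffices to find a function $\Phi$ on $\mathbb R^n$ such that
$$|\Phi(f)-\Phi(f')|\le\|B(f-f')\|,\qquad \inf_{\deg p\le M}\ \sup_{[-1,1]^n}|\Phi-p|\ge c\sqrt n.\tag{B.2}$$
Indeed, the Hahn–Banach theorem then gives a signed measure of total variation one that annihilates these polynomials and integrates $\Phi$ to at least $c\sqrt n$. Twice its positive and negative parts are probability measures. Carathéodory's theorem makes them finitely supported without changing the moments or the integrals of $\Phi$. Finally, $\|Bf\|=\|\sum_if_iv_i\|$, so $\Phi/n$ is a 1-Lipschitz function of $n^{-1}\sum_if_iv_i$, and it extends to one on $H$.

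*Constants.* Choose the following universal constants, in order.

- An integer $q\geq1$ such that an angle in $[-\pi,\pi]$ drawn from the Fejér kernel of degree $q$ has second moment at most $\eta/4$.
- A number $\gamma>0$ with $16\gamma^{1/4}\le\sqrt\eta/(8q)$.
- The number $c_1=\frac\gamma2\inf_{|s|\ge\sqrt\eta/2}(1-\operatorname{sinc}^2s)>0$, where $\operatorname{sinc}s=(\sin s)/s$.
- An integer $b$ with $b^{-1/2}\le\sqrt\eta/(8q)$ and $b^{-1}\log(2q+1)\le c_1/8$.
- A number $C_0\ge\max\{2/c_1,1/\gamma\}$ with $8e^{-c_1C_0/8}<\sqrt\eta$.

Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $e_1,\dots,e_n$.

*One large eigenvalue.* Suppose that $\beta_1\ge n/(2b)$. Since $\beta_1e_1(i)^2\le B_{ii}$, condition (B.1) gives $\|e_1\|_4^4\le36b^2/n$. Hölder's inequality then gives $\|e_1\|_1\ge\sqrt n/(6b)$.

Take $\Phi(f)=\beta_1|e_1'f|$. On the segment $f=s\operatorname{sign}(e_1)$, $|s|\le1$, it equals $\beta_1\|e_1\|_1|s|$. A polynomial of degree at most $n$ cannot approximate $|s|$ on $[-1,1]$ with uniform error below $c/n$ (Bernstein 1914). This proves (B.2) in this case.

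From now on assume that $\beta_1<n/(2b)$.

*Step 1: choice of frequencies.* Let $d=\lfloor n/b\rfloor$. Then $b\sum_{k\le d}\beta_{kb}\ge\sum_{j>b}\beta_j\ge n/2$. Define
$$\alpha_k=\frac{\beta_{kb}}{\sum_{l\le d}\beta_{lb}}\le\frac{2b\beta_{kb}}n,\qquad 
t_k=\sqrt{\frac{n\alpha_k}b}\sum_{(k-1)b<j\le kb}\varepsilon_je_j,$$
where the $\varepsilon_j$ are independent random signs. The $t_k$ are orthogonal, and $\|t_k\|^2=n\alpha_k$. Cauchy–Schwarz within each block gives
$$\sum_k\alpha_k(t_k'f)^2\le\frac{4b^2}n\|Bf\|^2.\tag{B.3}$$

Let $\mathcal U$ be the set of unit vectors with at most $\gamma n$ nonzero entries, and put $Y=\sup_{u\in\mathcal U}\sum_k|t_k'u|$. For each unit vector $u$, Cauchy–Schwarz gives $\sum_k\mathbb E|t_k'u|\le\sqrt{n/b}$.

We now use symmetrization and the contraction principle for Rademacher sums (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). The first replaces the centered terms $|t_k'u|-\mathbb E|t_k'u|$ by the terms $|t_k'u|$ with independent random signs. The second removes the absolute values from the individual terms. Each costs a factor of at most two in the expected supremum. As the $t_k$ are independent and symmetric,
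$$\mathbb EY\le\sqrt{n/b}+4\,\mathbb E\sup_{u\in\mathcal U}\Big|u'\sum_kt_k\Big|\le\sqrt{n/b}+4(\gamma n)^{1/4}\,\mathbb E\Big\|\sum_kt_k\Big\|_4.$$
The $i$th entry of $\sum_kt_k$ is a Rademacher sum of variance at most $2B_{ii}$, so its fourth moment is at most $12B_{ii}^2$. By (B.1),
$$\mathbb EY\le\sqrt n\,(b^{-1/2}+16\gamma^{1/4})\le\frac{\sqrt{\eta n}}{4q}.$$
Fix signs for which $Y$ satisfies this bound.

*Step 2: near-orthogonality to polynomials.* Call $m\in\{-q,\dots,q\}^d$ heavy if its support has $\alpha$-weight at least $\eta$. For heavy $m$, the vector $t=\sum_km_kt_k$ has $\|t\|^2\ge\eta n$. Its restriction to any set of at most $\gamma n$ coordinates has norm at most $qY\le\sqrt{\eta n}/4$. It follows that more than $\gamma n$ entries satisfy $|t(i)|\ge\sqrt\eta/2$. Otherwise we would have $\|t\|^2\le\eta n/16+\eta n/4$.

Let $f$ be uniform on $[-1,1]^n$, and put $r_i=\operatorname{sinc}^2t(i)$. A polynomial of degree at most $M$ has no Hoeffding components of order above $M$. The components of $e^{\mathrm it'f}$ of order at most $M$ have total squared norm
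$$\sum_{|E|\le M}\ \prod_{i\in E}(1-r_i)\prod_{i\notin E}r_i\le e^M\prod_i\Big(r_i+\frac{1-r_i}e\Big)\le e^{M-c_1n}.$$
Since $M\le c_1n/2$, every such polynomial $p$ satisfies
$$|\mathbb E[p(f)e^{\mathrm it'f}]|\le e^{-c_1n/4}\sup_{[-1,1]^n}|p|.\tag{B.4}$$

*Step 3: the function $\Phi$.* Give the torus $(\mathbb R/2\pi\mathbb Z)^d$ the pseudometric $(\sum_k\alpha_k|z_k-z_k'|^2)^{1/2}$, where $|\cdot|$ is circular distance. Label the two distributions of Lemma B.1 by $0$ and $1$. Draw $s$ from distribution $j$, and add independent Fejér noise of degree $q$ to each coordinate of $\pi s$. Let $w_j$ be the resulting density with respect to normalized Haar measure.

Let $\Psi(z)\in[0,\pi]$ be the distance from $z$ to the set of points $\pi s$ with $s$ in the support of distribution $0$. The noise has expected length at most $\sqrt\eta/2$. Lemma B.1(b) therefore gives $\int\Psi(w_1-w_0)\ge(\pi-1)\sqrt\eta\ge2\sqrt\eta$. Hence
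$$\Xi\equiv\Psi(w_1-w_0)-\tfrac12\sqrt\eta\,(w_1+w_0)$$
has integral at least $\sqrt\eta$. Averaging over translations, we can fix $z_0$ so that $z(f)\equiv z_0+(t_k'f)_{k\le d}$ satisfies $\mathbb E\,\Xi(z(f))\ge\sqrt\eta$.

Suppose that a polynomial $p$ of degree at most $M$ is within $\sqrt\eta/2$ of $\Psi(z(f))$ on the cube. Then $|p|\le4$ there, and
$$\mathbb E\big[p(f)\,(w_1-w_0)(z(f))\big]\ge\sqrt\eta.$$
By Lemma B.1(a), the Fourier series of $w_1-w_0$ contains only heavy frequencies. Its coefficients have modulus at most two. By (B.4), the left-hand side is at most
$$8(2q+1)^de^{-c_1n/4}\le8e^{-c_1n/8}<\sqrt\eta,$$
a contradiction. In view of (B.3), the function $\Phi(f)=\sqrt n\,\Psi(z(f))/(2b)$ satisfies (B.2). □

The last lemma connects this construction to a given feature map. Let $\mathcal V=\{\varphi(y)-\varphi(y'):y,y'\in\mathcal Y\}$ and
$$\Gamma_n\equiv\sup_{v_1,\dots,v_n\in\mathcal V}\operatorname{tr}\Big(\sum_iv_i\otimes v_i\Big)^{1/2}.$$
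The trace equals that of the square root of the Gram matrix. Since $0\in\mathcal V$, the sequence $\Gamma_n$ is nondecreasing.

**Lemma B.2.** *Let Assumption 2 hold and let $n\ge1$.*

*(i) There is an $S\ge0$ with $\operatorname{tr}S\le n$ such that $\sigma_F\le\Gamma_n/n$ for all $F$.*

*(ii) $\frac12n^{-3/2}\Gamma_n\le\rho_n^*\le\sqrt8\,n^{-3/2}\Gamma_n$.*

*(iii) There are $v_1,\dots,v_n\in\mathcal V$ that satisfy (B.1) and have $\operatorname{tr}B\ge\Gamma_n/2$.*

**Proof.** (i) Put $\sigma=\Gamma_n/n$. Starting from the empty list, add vectors from $\mathcal V$ as long as some addition raises the trace of $K\equiv(\sum_iv_i\otimes v_i)^{1/2}$ by more than $\sigma$, making such an addition each time. The process stops after fewer than $n$ additions, with $\operatorname{tr}K\le\Gamma_n$.

For $v\in\mathcal V$, let $X=(K^2+v\otimes v)^{1/2}-K$. Operator monotonicity of the square root gives $X\ge0$. Also $\operatorname{tr}X\le\sigma$, so $X^2\le\sigma X$. Put $Q=(2K+\sigma I)^{-1}$, which commutes with $K$. From $v\otimes v=KX+XK+X^2$ we obtain
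$$\langle v,Qv\rangle=2\operatorname{tr}(QKX)+\operatorname{tr}(QX^2)\le\operatorname{tr}X\le\sigma.$$
Take $S=K/\sigma$. Then $(I+S)^{-1}\le2\sigma Q$. Since $\Sigma_F$ is half the expectation of $v\otimes v$ for a random $v\in\mathcal V$, it follows that $\sigma_F^2\le\sigma^2$.

(ii) The upper bound follows from (i) and (1.1). For the lower bound, write $v_i=\varphi(y_i^+)-\varphi(y_i^-)$, and let $F$ be the empirical distribution of these $2n$ outcomes. The law of total variance gives $\Sigma_F\ge(4n)^{-1}\sum_iv_i\otimes v_i$. The operator on the right has rank at most $n$, so the first term of $\rho_n(\Sigma_F)$ gives the claim.

(iii) Choose any list with $\operatorname{tr}B\ge\Gamma_n/2$, and let $\delta^2=\sum_iB_{ii}^2$. Form a new list with $m_i=\lfloor nB_{ii}^2/\delta^2\rfloor$ copies of $v_i$. It has at most $n$ elements, and its trace functional is the nuclear norm of $B\operatorname{diag}(\sqrt{m_i})$. The nuclear norm dominates the trace, so
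$$\Gamma_n\ge\sum_iB_{ii}\sqrt{m_i}\ge\sum_iB_{ii}\Big(\frac{\sqrt nB_{ii}}\delta-1\Big)=\sqrt n\,\delta-\operatorname{tr}B.$$
Hence $\sqrt n\,\delta\le3\operatorname{tr}B$, which is (B.1). □

## Appendix C. Proofs of theorems in the main text

The proof of Theorem 1 uses Theorem 3, which depends only on Appendix A.

**Proof of Theorem 1.** (i) The mixture $\nu$ also satisfies Assumption 1, and $\Sigma_\nu=\Sigma_\mu$. Take $M=T$ and any $\sigma^2>R_T(\Sigma_\mu)$. Choose $S\geq0$ with $\operatorname{tr}S\le T$ and $\operatorname{tr}[(I+S)^{-1}\Sigma_\mu]\le\sigma^2$.

Under either mixture, $\mathbb E\sigma_{F_x}^2\le\sigma^2$. The square root of the second bound in Theorem 3 shows that $\tau_g$ is integrable. Its expectation is the same under $\mu$ and $\nu$. By the first bound, that expectation is within $C\sigma/\sqrt T$ of both $\int g\,\mathrm dG_\mu$ and $\int g\,\mathrm dG_\nu$. Take the supremum over $g$, let $\sigma^2\downarrow R_T(\Sigma_\mu)$, and apply (1.1).

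(ii) It suffices to find a pair with $\Sigma_\mu\le\Sigma$. We can then add independent centered Gaussian noise with covariance $\Sigma-\Sigma_\mu$ to every measurement in both mixtures.

Let $n$ be the smallest power of two exceeding $T\max\{C_0,1/\eta\}$. By (1.1), $\rho_n(\Sigma)\ge c\rho_T(\Sigma)$. We construct one pair for each term of $\rho_n$ and use the better one. Let $e_j$ be orthonormal eigenvectors for the positive eigenvalues of $\Sigma$. Terms with zero eigenvalue are omitted below.

*First term.* Let $(h_{ij})$ be an $n\times n$ Hadamard matrix, and put $v_i=\sum_{j\le n}h_{ij}\sqrt{\lambda_j}e_j$. The matrix $B$ has constant diagonal and trace $\sqrt n\sum_{j\le n}\sqrt{\lambda_j}$. For $f\in[-1,1]^n$, let $F_f$ give mass $(1\pm f_i)/(2n)$ to $\pm v_i$.

This distribution is affine in $f$. It has mean $n^{-1}\sum_if_iv_i$ and second-moment operator at most $\Sigma$. Draw $f$ from the two distributions of Theorem B.1, with $M=T$. The resulting mixtures have the same $P^T$, and their distance is at least $cn^{-1}\sum_{j\le n}\sqrt{\lambda_j}$.

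*Second term.* Put $s=n\sum_{m\ge1}\lambda_{mn}\ge\sum_{j>n}\lambda_j$, and assume $s>0$. Draw $m$ with probability $n\lambda_{mn}/s$. Independently draw $f\in\{-1,1\}^n$ from one of the two distributions of Lemma B.1, with equal weights and bits recoded as signs. Let $F_{m,f}$ be uniform on the $n$ points $\sqrt s\,f_ie_{(m-1)n+i}$.

The average second-moment operator equals $\lambda_{mn}$ times the identity on the $m$th block of eigenvectors, so it is at most $\Sigma$. The measurements involve at most $T<\eta n$ coordinates of $f$, so the two mixtures have the same $P^T$. Means from opposite mixtures are at distance at least $2\sqrt{\eta s/n}$ if they have the same $m$, and $\sqrt{2s/n}$ otherwise. Taking $g$ to be the distance to the support of $G_\mu$ gives $W(G_\mu,G_\nu)\ge c\sqrt{s/n}$. □

**Proof of Theorem 2.** Let $\bar F$ be the marginal distribution of $y_1$. Then $\Sigma_\mu\le\Sigma_{\bar F}$, so Theorem 1(i) gives the upper bound.

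For the lower bound, fix $M\ge1$ and let $n=\lceil C_0M\rceil$. Take $v_i=\varphi(y_i^+)-\varphi(y_i^-)$ from Lemma B.2(iii), and define
$$F_f=\frac1{2n}\sum_{i=1}^n\big[(1+f_i)\delta_{y_i^+}+(1-f_i)\delta_{y_i^-}\big],\qquad 
\theta_{F_f}=\theta_{F_0}+\frac1{2n}\sum_if_iv_i.$$
Apply Theorem B.1, translating and rescaling its function $g$. This gives finitely supported $\pi_0,\pi_1$ with equal moments up to degree $M$, and a 1-Lipschitz $g$, such that
$$\int g(\theta_{F_f})\,\mathrm d(\pi_1-\pi_0)\ge cn^{-3/2}\Gamma_n\ge c\rho_M^*.\tag{C.1}$$
The last step uses $\Gamma_n\ge\Gamma_M$ and Lemma B.2(ii). With $M=T$, the two finite mixtures have the same $P^T$, because $F_f^{\otimes T}$ is a polynomial of degree at most $T$ in $f$. □

**Proof of Theorem 3.** If $M<8$ or $H_1=\{0\}$, then $\operatorname{tr}\Sigma_F\le8\sigma_F^2$. Thus $\mathbb E_F(\tau_g-g(\theta_F))^2\le8\sigma_F^2/T$, and both claims follow.

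Otherwise $n\ge M/8$, and each batch has at least $T/(2M)$ measurements. The trace of $I+S$ on $H_1$ is at most $2M$. In the notation of Lemma A.4,
$$w^2\le\frac{2\sigma^2}T,\qquad v\le\frac{MT}{\sigma^2}\cdot\frac{2M}T\,\sigma_F^2\le128\,n^2\frac{\sigma_F^2}{\sigma^2}.$$
Apply that lemma conditionally on $\bar\varphi_0$, which is independent of the batches. This gives both claimed bounds with $g(\theta_F)$ replaced by $g(\Pi\theta_F+(I-\Pi)\bar\varphi_0)$.

Since $I+S\le2I$ on the orthogonal complement of $H_1$,
$$\mathbb E_F\|(I-\Pi)(\bar\varphi_0-\theta_F)\|^2\le4\sigma_F^2/T.$$
The Lipschitz property of $g$ and the inequality $2\sigma_F\le\sigma(1+\sigma_F^2/\sigma^2)$ complete the proof. □

**Proof of Theorem 4.** *Upper bound.* Let $C_1\ge e$ be the constant in the second bound of Theorem 3. Put $M'=\max\{1,\lfloor M/\log C_1\rfloor\}$. Then $M'\le M\le CM'$ and $C_1^{M'}\le CN$.

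Use the budget $M'$, the operator $S$ of Lemma B.2(i) with $n=M'$, and $\sigma=\Gamma_{M'}/M'$. Then $\sigma_F\le\sigma$ for all $F$. The values of $g(\theta_F)$ lie in an interval of length $D$. By Theorem 3, the cross-sectional average of $\tau_g$ has mean absolute error at most
$$\frac{C\sigma}{\sqrt T}+\frac1{\sqrt N}\Big(D+\frac{2C_1^{M'/2}\sigma}{\sqrt T}\Big)\le\frac D{\sqrt N}+\frac{C\sigma}{\sqrt T}.$$
Lemma B.2(ii) and (1.1) give $\sigma\le2\sqrt{M'}\rho_{M'}^*\le C\sqrt M\rho_M^*$.

*Lower bound.* Choose $y,y'$ with $\|\varphi(y)-\varphi(y')\|\ge D/2$, and let $g=\|\cdot-\varphi(y)\|$. For mixtures of the components $\delta_y$ and $\delta_{y'}$, the problem is to estimate a Bernoulli probability from $N$ draws. The risk is therefore at least $cD/\sqrt N$.

For the other term, we shrink a moment-matching pair, as Vinayak et al. (2019) do for binary outcomes. Take $\pi_0,\pi_1$ from (C.1), and use the components $F_{\varepsilon f}$ with $\varepsilon=\frac1{10}\sqrt{M/T}$. After rescaling $g$ about $\theta_{F_0}$, the two values of the functional differ by at least $c\varepsilon\rho_M^*$.

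Revealing the label $(i,\pm)$ of each measurement can only increase the total variation distance between the two models. Relative to the uniform law, a label has density $1+\varepsilon u_f$, where $u_f(i,\pm)=\pm f_i$ has mean zero and $L^2$ norm at most one.

Expand the product of $T$ such densities over subsets of $\{1,\dots,T\}$. Terms for different subsets are orthogonal. Those for subsets of size at most $M$ have the same average under $\pi_0$ and $\pi_1$. The squared $L^2$ distance between the two mixture densities is therefore at most
$$4\sum_{k=M+1}^T\binom Tk\varepsilon^{2k}\le4\sum_{k>M}(e/100)^k\le\tfrac4{35}\,36^{-M}.$$
If $M=T$, the densities coincide. Otherwise $M\ge\log N$, and the total variation distance between the two samples of $N$ individuals is at most $N6^{-M}/5\le1/5$. Le Cam's two-point inequality gives a risk of at least $c\sqrt{M/T}\,\rho_M^*$. Both lower bounds use finite mixtures, and the larger of them gives the result. □
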